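# Minimax Transplant Allocation on a Finite Waiting List with Bounded Cost of Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Lederer and Rabinowitz derived an upper bound on the life gained from a transplant waiting list, as a function of organ supply. We ask how much gain this function guarantees on a list of finite size. Patients arrive as a Poisson process, and their health follows a Markov jump process. Organs are of one type and must be used or declined on arrival. The expected gain from transplantation is assumed to fall by at most $K$ per unit of delay. For every finite schedule of organ arrivals we find the minimax gain exactly. The least favorable model is one in which each patient's gain decays linearly from listing. A single priority score, which uses no arrival rate and no information on organ supply, attains the minimax value for all schedules at once. It subtracts from a patient's current gain the value of waiting, with organs priced at the highest index that the patient has reached so far. In general no score of current health and waiting time alone has this property. With Poisson organ arrivals and an upper bound of $U$ per unit time, the new score falls short of $U$ by at most $2\sqrt{KU/\pi}$, and no rule can improve the constant. When both arrival rates are multiplied by $n$, the shortfall per patient is $O(n^{-2/3})$ for almost every supply ratio.

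## 1. Introduction

### 1.1 Ranking Candidates by the Price of an Organ

Zou, Lederer and Rabinowitz (2018), henceforth ZLR, study a lung transplant waiting list with patient arrival rate $\tau$ and organ arrival rate $\rho$. They replace the scarcity of organs by a price $c$, which leaves each patient with an optimal stopping problem. Let $V(c)$ be its value for a newly listed patient. The life gained per unit time is then at most

$$U=\min_{c\ge0}\{\rho c+\tau V(c)\}.\tag{1}$$

By convex duality, knowing $U$ at every supply rate is the same as knowing $V$. ZLR rank candidates by an index, the highest price at which immediate transplantation is optimal. In their simulations this gives a mean total life of 1839 days, against a bound of 1881.

The bound treats an organ as available whenever a patient is ready for it. On an actual list patients wait, and their health changes while they do. Very different health dynamics can share the same $V$. Which of them is hardest to serve, how much gain is assured, and what rule assures it?

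### 1.2 Previous Studies on Index Rules

The ZLR ranking is an index in the sense of Whittle (1988). Asymptotic optimality of such rankings is usually proved under a global attractor condition (Weber and Weiss (1990), Verloop (2016)). With finitely many states and a further nondegeneracy condition, convergence is exponentially fast (Gast, Gaujal and Yan (2023)). Hong et al. (2023) avoid the attractor condition by using policies that are not priority rules.

The closest study is Gocmen et al. (2025), on a discrete-time queue with Markovian holding costs. They rank jobs by a Lagrangian index at one common price, which is computed from the arrival and service rates. For system size $n$ they prove a total loss of $\tilde O(\sqrt n)$, independent of the number of states. Our score is also a Lagrangian index, but each patient has a personal price and no rates are needed. The two models are not nested.

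Arnosti et al. (2026) show that static priorities earn half of the omniscient reward in dynamic matching with fixed types and exponential abandonment. They combine the Mecke formula with the fact that deleting an unmatched agent changes no decision of a priority rule. We use the same device. Losses of order $n^{1/3}$ are known in the dynamic pricing of queues (Kim and Randhawa (2018)).

We also use the representation of stopping values by the running maximum of an index. This is due to Bank and El Karoui (2004) and El Karoui and Meziou (2008), and is related to the prevailing charge of Weber (1992). Lemma 4.1 is a version of their result. To our knowledge the score built from it and the minimax theorem are new.

### 1.3 Overview of Model and Results

Some limit on the harm of waiting is needed, since a gain that lasts for a very short time will usually be missed. We assume that a delay of length $h$ costs at most $Kh$ in expected gain. Gains may rise and fall, and patients may die suddenly. No regularity of the index is assumed.

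Given $V$ and $K$, Theorems 3.1 and 4.2 determine the best guaranteed gain for every organ schedule and exhibit one rule that attains it. For Poisson organ arrivals the guaranteed gain per unit time is

$$F=K\,E\min_{c\ge0}\Big\{N_1\Big(\frac{\rho c}{K}\Big)+N_2\Big(\frac{\tau V(c)}{K}\Big)\Big\},\tag{2}$$

where $N_1,N_2$ are independent unit-rate Poisson processes. Thus the exact finite-size value comes from (1) by replacing each term with a Poisson count before minimizing.

Section 2 sets out the model. Section 3 describes the least favorable dynamics, and Section 4 the rule. Section 5 compares $F$ with $U$ and shows why the score needs memory. Proofs are in the Appendix.

## 2. The Waiting List

Patients are listed at the points $T_k$ of a Poisson process of rate $\tau>0$ on $\mathbb R$. Each carries an independent copy of a right-continuous Markov jump process $X(s)$ on $\{0,1,\dots,d\}$. It describes health at waiting time $s$ in the absence of transplantation, and $\mathcal F_s$ denotes its history. State $0$ is death and is absorbing. The rates $q_{ij}(s)$ are bounded on $[0,T)$, where $T\le\infty$, and $X(s)=0$ for $s\ge T$. The mean lifetime is finite.

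Transplantation in state $i$ at waiting time $s$ has expected life gain $\mu_i(s)$, written $\tilde\mu_i(s)$ by ZLR. It is continuous on $[0,T)$, with $|\mu_i|\le\bar\mu$ and $\mu_0=0$. The initial state, rates and gains may depend measurably on a covariate observed at listing. All bounds are uniform in this covariate, and we suppress it. Put

$$Y(s)=\max\{\mu_{X(s)}(s),0\}.$$

**Definition 2.1.** For $K>0$, the *cost of delay is at most $K$* if, from every state and waiting time,

$$E[Y(s+h)\mid\mathcal F_s]\ge Y(s)-Kh\qquad\text{for all }h\ge0.\tag{3}$$

Some finite $K$ works whenever the $\mu_i$ are uniformly Lipschitz and either $T=\infty$ or all $\mu_i(T-)\le0$.

Organs arrive at fixed times $S_1\le\dots\le S_J$. Simultaneous organs are allocated in order, and $O(I)$ counts the organs in an interval $I$. Random schedules independent of the patients are covered by conditioning. Each organ is either given at once to a living, untransplanted patient or declined. The permission to decline differs from the allocation sequences of ZLR, but agrees with the inequality constraint in their upper bound. The *total gain* is the sum of $\mu$ over the recipients, evaluated at transplantation.

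A *score rule* gives each organ to the waiting patient with the highest score if that score is positive, and declines it otherwise. Ties go to the patient listed first.

*Remark.* Condition (3) fails if a positive gain remains at a finite $T$. For Lipschitz gains one may apply the results to $\min\{1,(T-s)/\delta\}\mu_i(s)$ instead. The resulting rule earns at least its tapered gain, and tapering lowers $V$ by at most $\bar\mu P(X(T-\delta)\ne0)$.

## 3. The Guaranteed Life Gain

### 3.1 Formulation of the Minimax Problem

For $c\ge0$ define

$$v_c(s,i)=\sup_{\sigma\ge s}E[(Y(\sigma)-c)^+\mid X(s)=i],\qquad V(c)=E\,v_c(0,X(0)),$$

where $\sigma$ ranges over stopping times. Then $V(c)$ is the optimal value of the penalized objective of ZLR. It is convex, nonincreasing and 1-Lipschitz, and it vanishes for $c\ge\bar\mu$. Hence

$$V(c)=E(M-c)^+\tag{4}$$

for a random variable $M\in[0,\bar\mu]$ whose law is determined by $V$. We write $\lambda(c)=\tau P(M>c)$.

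Let $\mathcal M(V,K)$ be the class of models in Section 2 with this $V$ and with cost of delay at most $K$. We seek the infimum, over this class, of the best expected total gain. Rules may depend on the model.

### 3.2 The Least Favorable Model

In the *linear model*, a patient has covariate $M$ with the law in (4), lives until $\bar\mu/K$, and has gain $(M-Ks)^+$ at waiting time $s$. This model belongs to $\mathcal M(V,K)$. With $N$ a unit-rate Poisson process, set

$$G=K\int_{\mathbb R}E\min_{u\ge0}\Big\{O\big((t-u,t]\big)+N\Big(\frac{\tau V(Ku)}{K}\Big)\Big\}\,dt.\tag{5}$$

**Theorem 3.1.** *In the linear model every allocation has expected total gain at most $G$, even if it is chosen with knowledge of all future arrivals.*

The next section shows that no model in the class is worse.

## 4. Allocation Strategy

The index of ZLR, with indifference counted in favor of transplantation, is

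$$g(s,i)=\sup\{c>0:\ v_c(s,i)=\mu_i(s)-c\},\qquad\sup\emptyset=0.$$

Define a patient's *record* $m$ and *record score* $a$ by

$$m(s)=\sup_{u\le s}g(u,X(u)),\qquad a(s)=Y(s)-v_{m(s)}(s,X(s)).\tag{6}$$

The *record rule* is the score rule with score $a$.

When the index is positive and at its record, $a=g$. When it is positive and below its record, $a$ lies between $g$ and the immediate gain $Y$. The rule needs the stopping values already used to compute the index, and one stored number per patient. It does not use $\tau$, $K$, the initial distribution or the organ schedule. Once $m$ is appended to the health state, it is a fixed priority ranking of the kind that ZLR regard as fair.

Write $D(s)=m(s)-a(s)$, and for $c>0$ let $\sigma_c=\inf\{s:g(s,X(s))\ge c\}$.

**Lemma 4.1.** *Assume (3). Then (4) holds with $M=m(\infty)$, and*

$$Y(s)=a(s)+E[M-m(s)\mid\mathcal F_s].\tag{7}$$

*Moreover $D\ge0$, and for $h\ge0$ and $c>0$,*

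$$E[D(s+h)\mid\mathcal F_s]\le D(s)+Kh,\qquad E[D(\sigma_c+h);\,\sigma_c<\infty]\le Kh.\tag{8}$$

**Theorem 4.2.** *For every model in $\mathcal M(V,K)$, every $\tau$ and every finite organ schedule, the record rule has expected total gain at least $G$. Consequently*

$$\min_{\mathcal M(V,K)}\ \sup_{\text{rules}}\ E[\text{total gain}]=\min_{\mathcal M(V,K)}E[\text{total gain of the record rule}]=G.$$

*This holds whether or not the competing rules can see the future.*

In particular, a perfect forecast of organ arrivals does not improve the guarantee.

The idea of the proof is as follows. In every model of the class, records cross level $c$ at rate $\lambda(c)$. In the linear model all crossings occur at listing, and scores then fall at speed exactly $K$. A general model differs in two ways. First, scores fall at random, with mean speed at most $K$, and a convexity property shows that this can only help. Second, a patient may be transplanted before setting later records. By (7), the gain from that transplant exceeds its score by exactly the expected size of those later increments.

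## 5. Comparison with the Upper Bound and with Other Scores

### 5.1 Poisson Organ Arrivals

Let organs arrive from time $0$ as an independent Poisson process of rate $\rho>0$. Dividing a gain per unit time by $\tau$ gives the average life gain per patient used by ZLR. Put

$$H(x)=E\max_{y\le x}\{N_1(y)-N_2(y)\}.$$

**Theorem 5.1.** *In every model of $\mathcal M(V,K)$, the lower long-run expected gain per unit time of the record rule is at least the number $F$ in (2). In the linear model no rule exceeds $F$ in the long run. Furthermore,*

$$U-F\le K\,H(U/K)\le2\sqrt{KU/\pi}.\tag{9}$$

*The first inequality is an equality when $\tau V(c)=\rho(c_0-c)^+$ for some $c_0>0$. Also $H(x)\sim2\sqrt{x/\pi}$ as $x\to\infty$.*

For scale, ZLR report 173 listings per 30 days, and their bound on total life implies $U/\tau\le1881$ days. In any model with these figures that satisfies (3), the record rule is within $20.4\sqrt K$ days per patient of the upper bound.

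The square-root order is exceptional. Let $\Delta_n$ be the value of $U-F$ at arrival rates $n\tau$ and $n\rho$. Let $c^*=\min\{c\ge0:\lambda(c)\le\rho\}$, which is a minimizer in (1).

**Theorem 5.2.** *Fix $V$, $K$ and $\tau$.*

*(a) For Lebesgue-almost every $\rho$, $\Delta_n=O(n^{1/3})$.*

*(b) If $c^*>0$ and $\lambda$ has derivative $-\beta<0$ at $c^*$, then*

$$\lim_{n\to\infty}\frac{\Delta_n}{n^{1/3}}=2\Big(\frac{K^2\rho^2}{\beta}\Big)^{1/3}E\max_{u\in\mathbb R}\{B(u)-u^2\},$$

*where $B$ is a two-sided standard Brownian motion.*

The last expectation is about $0.79$ (Janson, Louchard and Martin-Löf (2010)). By Theorem 5.1, no rule can improve the order or the constant in (b) throughout $\mathcal M(V,K)$.

### 5.2 Scores Without Memory

Call a score *memoryless* if it is a Borel function of waiting time and current state. The index $g$ and the immediate gain $\mu$ are examples. As before, an organ is declined when no score is positive.

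**Proposition 5.3.** *For every $\tau>0$ and $\delta\in(0,1)$ there is a model with two living states and cost of delay at most $1$ in which:*

*(a) the score $g$ has expected total gain below $\delta G$ for some schedule of equally spaced organs;*

*(b) every memoryless score has expected total gain below $G$ for some schedule.*

## 6. Concluding Remarks

The ZLR bound at all supply rates, together with a bound on the cost of delay, determines exactly what can be guaranteed on a finite list. The guarantee concerns the worst case. In a particular model another rule may do better than the record rule, and we have not evaluated it on transplant data.

Proposition 5.3 uses regular schedules. It leaves open whether the index $g$ itself always earns $F$ when organs arrive as a Poisson process. We also do not know the minimax value for several organ types, where a patient faces a vector of prices.

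## Appendix: Proofs

### Proof of Theorem 3.1

We first record a fact about queues. Suppose customers join an initially empty queue, and each organ removes one customer if there is one. Let $A(r)$ count the customers who arrive by time $r$, and assume that none arrives exactly at an organ time. The number of organs used by time $t$ is

$$\min_{u\ge0}\{O((t-u,t])+A(t-u)\},\tag{10}$$

and no matching of these organs to earlier customers is larger.

Indeed, every matched pair contains an organ in $(t-u,t]$ or a customer who arrived by $t-u$. For the queue, equality holds when $t-u$ is the last time up to $t$ at which an organ finds it empty. If there is no such time, take $u$ large.

In the linear model, giving organ $j$ to patient $k$ gains $K$ times the length of $\{t:S_j\le t<T_k+M_k/K\}$. The total gain is therefore $K\int r(t)\,dt$, where $r(t)$ counts the matched pairs satisfying these inequalities.

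For fixed $t$, regard the patients with $T_k\le t<T_k+M_k/K$ as customers. They arrive as a Poisson process with intensity $\lambda(Ku)$ at time $t-u$. Since $\int_u^\infty\lambda(Kw)\,dw=\tau V(Ku)/K$, the process $u\mapsto A(t-u)$ has the law of $u\mapsto N(\tau V(Ku)/K)$. Bounding $r(t)$ by (10) and taking expectations gives (5). ∎

### Proof of Lemma 4.1

We use the following theorem (Peskir and Shiryaev (2006), Theorem 2.2). For a bounded reward process that is right-continuous and left-continuous over stopping times, the first time at which the reward equals its Snell envelope is optimal, provided that this time is almost surely finite.

The reward $(Y-c)^+$ qualifies. The jump rates are bounded, and (3) forces $Y(T-)=0$ when $T<\infty$. Its envelope is $v_c(s,X(s))$, and the two meet by the time of death. Each $v_c(\cdot,i)$ is continuous on $[0,T)$, since $\mu_i$ is continuous and a jump within time $h$ has probability $O(h)$.

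The function $c\mapsto v_c+c$ is continuous, nondecreasing and at least $Y$. So, for $c>0$, we have $g(s,i)\ge c$ exactly when $v_c(s,i)=\mu_i(s)-c$. This is a closed condition in $s$, and thus $g\ge c$ at time $\sigma_c$ when $\sigma_c<\infty$.

If the reward meets its envelope before $\sigma_c$, the reward at that time is zero. Hence $\sigma_c$ is also optimal. Starting from any $(s,i)$, it follows that for all $c'\ge0$,

$$v_{c'}\ge E[Y(\sigma_c)-c';\,\sigma_c<\infty]=v_c-(c'-c)P(\sigma_c<\infty).$$

Thus $-P(\sigma_c<\infty)$ is a subgradient of $c\mapsto v_c$. Integrating, and using $v_{\bar\mu}=0$, gives

$$v_c(s,i)=E\Big[\Big(\sup_{u\ge s}g(u,X(u))-c\Big)^+\,\Big|\,X(s)=i\Big].$$

Taking $s=0$ proves (4), and taking $c=m(s)$ proves (7). Therefore

$$D(s)=m(s)+v_{m(s)}(s,X(s))-Y(s)=E[M\mid\mathcal F_s]-Y(s).$$

By the strong Markov property this also holds at stopping times.

The first expression shows that $D\ge0$. It also shows that $D(\sigma_c)=0$ on $\{\sigma_c<\infty\}$, because $m=g>0$ at that time. The second expression and (3) then give (8). ∎

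### Proof of Theorem 4.2

Dividing all gains by $K$, we may assume $K=1$. Write $m_k(t),D_k(t),a_k(t)$ for the counterfactual values of patient $k$ at calendar time $t$, with $m_k(t)=0$ before listing. Put

$$b_k(t)=t+a_k(t)=t+m_k(t)-D_k(t).$$

Let $b(t)$ be the vector of these numbers for the patients on the list under the record rule. It has finitely many coordinates almost surely. Let $y_t(z)$ count the coordinates exceeding $z$. Set $S_0=S_1-\bar\mu$.

**Step 1: a potential.** For each $z\in\mathbb R$, consider an auxiliary queue. Customers arrive at times $r<z$ with Poisson intensity $\lambda(z-r)$, and each organ arriving before $z$ removes a customer if possible.

For $0\le j<J$ and $t\in[S_j,S_{j+1}]$, let $f_j(t,z,y)$ be the expected number of organs among $j+1,\dots,J$ used by this queue when it holds $y$ customers at time $t$. It is zero for $z\le S_{j+1}$. Define

$$\phi_j(t,z,y)=f_j(t,z,y+1)-f_j(t,z,y),\qquad \Phi_j(t,b)=\int_{\mathbb R}f_j\big(t,z,\#\{k:b_k>z\}\big)\,dz,$$

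and set $f_J=0$ and $\Phi_J=0$. The integral is finite because $f_j(t,z,0)=0$ for $z\ge S_J+\bar\mu$.

Couple the queues started from $y$ and $y+1$. They differ by one customer until an organ finds the smaller queue empty, and they agree afterwards. So $\phi_j(t,z,y)$ is the probability that some remaining organ before $z$ finds the queue started from $y$ empty. It lies in $[0,1]$ and is nonincreasing in $y$. It is nondecreasing in $z$, since raising $z$ admits more organs and thins the customer arrivals before the old value of $z$.

It follows that $\Phi_j(t,\cdot)$ is nondecreasing and jointly convex. To see this, put $L_r(x)=\int_{-\infty}^x\phi_j(t,z,r-1)\,dz$. Each $L_r$ is nondecreasing and convex, and $L_r-L_{r+1}$ is nondecreasing. For the ordered coordinates $b_{(1)}\ge b_{(2)}\ge\cdots$, pairwise exchanges give

$$\Phi_j(t,b)-\Phi_j(t,\emptyset)=\sum_rL_r(b_{(r)})=\max_{\pi}\sum_rL_r(b_{\pi(r)}),$$

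where $\pi$ ranges over permutations. This is a maximum of nondecreasing convex functions.

**Step 2: the initial value and the organ arrivals.** At time $S_0$ every coordinate is at most $S_1$. For $z>S_1$, no auxiliary customer arrives before $S_0$. By (10), therefore,

$$\Phi_0(S_0,b(S_0))=G.\tag{11}$$

For $1\le j\le J$ and $z>S_j$,

$$f_{j-1}(S_j,z,y)=1\{y>0\}+f_j(S_j,z,(y-1)^+).$$

When it handles organ $j$, the record rule replaces $y_{S_j}(z)$ by $(y_{S_j}(z)-1)^+$ for all $z>S_j$ simultaneously. Let $\alpha_j$ be the recipient's score, or zero if the organ is declined. Integrating over $z$ gives

$$\Phi_{j-1}(S_j,b^{\rm before})=\alpha_j+\Phi_j(S_j,b^{\rm after}).\tag{12}$$

**Step 3: between organs.** Fix $j<J$ and drop it from the notation. In this step $b(S_j)$ is taken after organ $j$, and $b(S_{j+1})$ before organ $j+1$. Let $R(t,t')$ be the sum of $m_k(t')-m_k(t)$ over the recipients of organs $1,\dots,j$. We claim that

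$$E\Phi(S_j,b(S_j))\le E\Phi(S_{j+1},b(S_{j+1}))+ER(S_j,S_{j+1}).\tag{13}$$

Define

$$p_t(c)=E\phi(t,t+c,y_t(t+c)),\qquad I(t)=\int_0^{\bar\mu}\lambda(c)p_t(c)\,dc.$$

By Step 1, $p_t$ is nondecreasing on $\mathbb R$ with values in $[0,1]$. Since $\lambda\le\tau$,

$$\Big|\int_0^{\bar\mu}\lambda(c)p_t(c+\varepsilon)\,dc-I(t)\Big|\le\tau|\varepsilon|\qquad(\varepsilon\in\mathbb R).\tag{14}$$

Take $t<t'=t+h$ in $[S_j,S_{j+1}]$, with $h\le1$. Let $\mathcal L$ consist of the patients on the list at $t$ and those listed in $(t,t']$. For $k\in\mathcal L$ define the intermediate position

$$b_k^\circ=t'+m_k(t)-D_k(t').$$

We pass from $\Phi(t,b(t))$ to $\Phi(t',b(t'))$ in three moves. Coordinates at most $t'$ have no effect on $\Phi(t',\cdot)$. These include $b_k^\circ$ for new patients and $b_k(t')$ for patients who have died. The implied constants below depend only on $\tau$ and $\bar\mu$.

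*(i) Advancing time.* For $z\le t'$, both $f(t,z,\cdot)$ and $f(t',z,\cdot)$ vanish. For $z>t'$, the number $A$ of auxiliary arrivals in $(t,t']$ has mean at most $h\lambda(z-t')$. Concavity in $y$ gives

$$f(t,z,y)=Ef(t',z,y+A)\le f(t',z,y)+h\lambda(z-t')\phi(t',z,y).$$

Also $\phi(t',z,y)\le\phi(t,z,y)+\tau h$, since $P(A>0)\le\tau h$. Put $y=y_t(z)$, integrate over $z$, take expectations and apply (14) with $\varepsilon=h$. This yields

$$E\Phi(t,b(t))\le E\Phi(t',b(t))+hI(t)+O(h^2).\tag{15}$$

*(ii) Updating $D$.* Condition on the history of all patients up to $t$. For each patient then on the list, (8) shows that $b_k^\circ$ has conditional mean at least $b_k(t)$. Jensen's inequality and Step 1 give

$$E\Phi(t',b(t))\le E\Phi(t',b^\circ).\tag{16}$$

*(iii) Updating the records.* Coordinate $k$ now rises from $b_k^\circ$ to $b_k(t')$, by the amount $m_k(t')-m_k(t)$. Suppose that $r\ge1$ coordinates cross a level $z>t'$. By concavity, the integrand at $z$ rises by at least $r\,\phi(t',z,y_{t'}(z)-1)$.

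Let $y^{-k}(z)$ be the count at time $t'$ when the rule is run with patient $k$ deleted from the input. A patient in $\mathcal L$ has never been selected, so deleting that patient changes no earlier decision. Hence $y^{-k}(z)=y_{t'}(z)-1$ for every $k$ that crosses $z$. It follows that

$$\Phi(t',b(t'))-\Phi(t',b^\circ)+R(t,t')\ge\sum_{k:\,T_k\le t'}\int_{m_k(t)}^{m_k(t')}\phi\big(t',z_k(c),y^{-k}(z_k(c))\big)\,dc,\tag{17}$$

where $z_k(c)=t'+c-D_k(t')$. The sum may run over all listed patients: the terms of earlier recipients are covered by $R$ because $\phi\le1$, and patients dead by time $t$ contribute zero.

The Mecke formula (Last and Penrose (2017), Theorem 4.1) states that a Poisson process $\eta$ with $\sigma$-finite intensity $\nu$ satisfies

$$E\sum_{x\in\eta}\Psi(x,\eta\setminus\{x\})=\int E\Psi(x,\eta)\,\nu(dx)$$

for measurable $\Psi\ge0$. Apply it to the listing times marked with covariates and health paths. With $m(s)=0$ for $s<0$, the right side of (17) has expectation

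$$\tau\int_0^\infty E\int_{m(s-h)}^{m(s)}p_{t'}(c-D(s))\,dc\,ds=\tau\int_0^{\bar\mu}\!\!\int_0^hE\big[p_{t'}(c-D(\sigma_c+u));\,\sigma_c<\infty\big]\,du\,dc.$$

The equality holds by Fubini's theorem, because $m(s-h)<c<m(s)$ is equivalent to $s-h<\sigma_c\le s$ except at two values of $c$.

For $u\le h$, (8) and Markov's inequality give

$$P\big(\sigma_c<\infty,\ D(\sigma_c+u)>\sqrt h\big)\le\sqrt h.$$

Moreover $\tau P(\sigma_c<\infty)=\lambda(c)$ for almost every $c$. The expectation is therefore at least

$$h\int_0^{\bar\mu}\lambda(c)p_{t'}(c-\sqrt h)\,dc-\tau\bar\mu h^{3/2}\ge hI(t')-O(h^{3/2}),\tag{18}$$

where the last step uses (14).

Combining (15)–(18),

$$E\Phi(t,b(t))\le E\Phi(t',b(t'))+ER(t,t')+h\{I(t)-I(t')\}+O(h^{3/2}).$$

Sum this over a partition of $[S_j,S_{j+1}]$ into steps of equal length $h$. The terms in $I$ telescope, and $0\le I\le\tau\bar\mu$. Letting $h\to0$ proves (13).

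**Step 4: conclusion.** From (11)–(13) and $\Phi_J=0$,

$$G\le E\sum_j\big\{\alpha_j+M_{k_j}-m_{k_j}(S_j)\big\},$$

where the sum is over the organs used and $k_j$ receives organ $j$. The identity of $k_j$ is determined by the history up to $S_j$. By (7) the right side equals $E\sum_jY_{k_j}(S_j)$. Every recipient has $Y\ge a>0$, so this is the expected total gain. The minimax identity now follows from Theorem 3.1. ∎

### Proof of Theorem 5.1

Condition on the organs in $[0,t_1]$ and apply Theorems 3.1 and 4.2. In (5) the minimum may be restricted to $u\le\bar\mu/K$. After averaging over the organs, the integrand equals $F/K$ for $t\in[\bar\mu/K,t_1]$. It is always at most $\tau V(0)/K$, and it vanishes outside $[0,t_1+\bar\mu/K]$. Thus $EG/t_1\to F$, which proves the first two assertions.

Put $x=U/K$. For $c\ge0$ let $y=\min\{\rho c/K,x\}$. Then (1) gives $\tau V(c)/K\ge x-y$, so

$$F\ge K\,E\min_{0\le y\le x}\{N_1(y)+N_2(x-y)\}=U-KH(x).$$

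The last equality holds because $y\mapsto N_2(x)-N_2(x-y)$ is a unit-rate Poisson process on $[0,x]$. The inequality is an equality when $\tau V(c)=\rho(c_0-c)^+$.

Let $W=N_1-N_2$. Its running maximum rises at rate one while $W$ is at that maximum. Time reversal and the reflection principle therefore give $H'(x)=P(W(x)\in\{0,1\})$. By Fourier inversion and the substitution $u=2\sin(\theta/2)$,

$$H'(x)=\frac1\pi\int_0^\pi e^{-2x(1-\cos\theta)}(1+\cos\theta)\,d\theta=\frac2\pi\int_0^2e^{-xu^2}\sqrt{1-u^2/4}\,du.$$

This is at most $(\pi x)^{-1/2}$, and is asymptotic to it as $x\to\infty$. Integrating completes the proof. ∎

### Proof of Theorem 5.2

Set $Z(c)=-N_1(n\rho c/K)-N_2(n\tau V(c)/K)$. Since $c^*$ minimizes (1),

$$\Delta_n=K\,E\max_{c\ge0}\{Z(c)-Z(c^*)\}.$$

Moving right from $c^*$, $Z$ steps up at rate $n\lambda(c)/K$ and down at rate $n\rho/K$. Moving left, it steps up at rate $n\rho/K$ and down at rate $n\lambda(c)/K$. In both directions it is dominated by a symmetric walk with rates $n\rho/K$.

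A walk with up rate $r_1$ and down rate $r_2>r_1$ has expected overall maximum $r_1/(r_2-r_1)$. Hence the largest further rise of $Z$ beyond $c^*\pm\delta$ has mean at most

$$\rho\,/\,|\lambda(c^*\pm\delta)-\rho|.\tag{19}$$

(a) The monotone function $\rho\mapsto c^*(\rho)$ is differentiable almost everywhere. At a point of differentiability there is $\beta>0$ such that $|c^*(\rho\pm\beta\delta)-c^*(\rho)|<\delta$ for all small $\delta>0$.

Now $c^*(r)\le c$ exactly when $\lambda(c)\le r$. So $\lambda(c^*+\delta)\le\rho-\beta\delta$ and, if $c^*>0$, $\lambda(c^*-\delta)\ge\rho+\beta\delta$. If $c^*=0$ there is no left side to consider. Using the bound on $H$ within distance $\delta$ of $c^*$, and (19) beyond it, gives

$$\Delta_n\le4\sqrt{Kn\rho\delta/\pi}+\frac{2K\rho}{\beta\delta}.$$

Take $\delta=n^{-1/3}$.

(b) Here $\lambda(c^*)=\rho$. The process

$$W_n(u)=n^{-1/3}\{Z(c^*+un^{-1/3})-Z(c^*)\}$$

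has independent increments and jumps of size $n^{-1/3}$. Its mean and variance converge locally uniformly to $-\beta u^2/(2K)$ and $2\rho|u|/K$. On each interval $[-r,r]$ it therefore converges weakly to

$$\sqrt{2\rho/K}\,B(u)-\beta u^2/(2K).$$

Doob's inequality bounds the maxima on $[-r,r]$ in $L^2$, so their expectations converge. By (19), restricting to $[-r,r]$ changes the expected maximum of $W_n$ by at most $2\rho/(\beta r)+o(1)$. Let $n\to\infty$ and then $r\to\infty$.

Finally, Brownian scaling gives $E\max\{\kappa B(u)-\gamma u^2\}=\kappa^{4/3}\gamma^{-1/3}E\max\{B(u)-u^2\}$. Substituting $\kappa^2=2\rho/K$ and $\gamma=\beta/(2K)$, and multiplying by $K$, gives the stated constant. ∎

### Proof of Proposition 5.3

Take an integer $T\ge4$ and put $\varepsilon=1/T$. Patients start in state 1, where the gain is zero. They move permanently to state 2 at a unit exponential time $\xi$, provided $\xi<T$. Nobody dies before $T$. Let $\mu_2$ interpolate linearly between the values

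$$\mu_2(j)=1-j\varepsilon\quad(j=0,\dots,T),\qquad\mu_2(j+2\varepsilon)=1-(j+2)\varepsilon\quad(j=0,\dots,T-1).$$

Then $Y(s)+s$ is nondecreasing, so (3) holds with $K=1$.

Put $w(s)=\max_{s\le u\le T}\mu_2(u)$ and $C=\{s:0<\mu_2(s)<w(s)\}$. We have $M=w(\xi)$ for $\xi<T$, and $M=0$ otherwise. Also $g(s,2)=0$ on $C$, and $C\subset(\varepsilon,T)$. Outside $C$, a positive gain occurs only when the fractional part of $s$ is at most $\varepsilon$.

For a memoryless score $\psi$, let $C_+=\{s\in C:\psi(s,2)>0\}$.

*Case 1: $C_+$ is a null set.* This includes $\psi=g$. Let one organ arrive at each of the times $1,\dots,T$. Almost surely, a recipient with positive gain was listed in $(-T,T]$, at most $\varepsilon$ before an integer. The expected total gain is thus at most $2T\varepsilon\tau=2\tau$.

On the other hand, $P(M\ge1/2)\ge P(\xi\le1)>1/2$. In the linear model, give organ $j$ to a patient with $M\ge1/2$ listed in $(j-1/4,j]$ whenever there is one. Theorem 3.1 then shows that $G\ge T(1-e^{-\tau/8})/4$. Choose $T$ so large that $2\tau<\delta G$. This proves (a), and proves (b) in this case.

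*Case 2: $C_+$ has positive measure.* Put

$$\kappa=e^{-T}\int_{C_+}(w-\mu_2)\,ds>0,$$

and fix $0<h<\min\{\varepsilon,\kappa\}$. Let $r$ organs arrive at each of the times $h,2h,\dots,\ell h$. In the limit $r\to\infty$, every waiting patient with a positive score at one of these times is transplanted. Expected gains converge by dominated convergence.

Apart from boundary terms that are bounded in $\ell$, we may regard a patient's listing time as uniform modulo $h$. The waiting time $\xi'$ at the first batch after the jump is then $\xi$ plus an independent uniform variable on $(0,h)$. Its density is at least $e^{-T}$ on $[h,T]$.

No patient gains more than $M$. If $\xi'\in C_+$, the patient gains at most $\mu_2(\xi')$, while $M\ge w(\xi')$. The limiting expected total gain is therefore at most $\tau\ell h(EM-\kappa)+O(1)$.

In the linear model, transplanting each patient listed in $(0,\ell h]$ at the next batch gives at least $\tau\ell h(EM-h)$ in the same limit. Since $h<\kappa$, Theorem 3.1 shows that $\psi$ earns less than $G$ once $\ell$, and then $r$, are large enough. ∎
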